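\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[numbers]{natbib}
\usepackage{amsmath,amssymb,amsthm,amsfonts}
\usepackage{hyperref}
\hypersetup{hidelinks}
\usepackage{booktabs}
\usepackage{enumitem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Alt}{Alt}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\SO}{SO}

\title{A dimension gap for exact reformulations of weighted spectral approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
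\maketitle

\begin{abstract}
We determine which separable semialgebraic spectral regularizers, convex or not, allow weighted least-squares approximation of $n\times n$ matrices to be reformulated exactly in low dimension. Either the problem has a closed-form solution, or every exact reformulation of bounded degree needs $\Omega(n^2)$ variables, even if it may use any number of singular value decompositions and adaptively chosen subproblems. With two weight matrices, the first alternative holds only for the ridge and rank penalties. With one weight matrix, it holds exactly for minima of two even quadratics. For the nuclear norm we also find, up to a logarithmic factor, the least dimension for each invertible weight whose Gram matrix is not within a fixed rank of a scalar matrix.
\end{abstract}

\section{Introduction}

Many models in multivariate regression, subspace learning and matrix recovery fit a product $BXC$ to a data matrix $A$ while penalizing the singular values of $X$; see, e.g., \cite{yuan,yu}. If the weights $B$ and $C$ are identity matrices, one singular value decomposition (SVD) turns such a model into a problem about a vector. It is a basic question how much of this saving survives for other weights.

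The prototype is the Eckart--Young--Mirsky theorem \cite{eckart,mirsky}. Yu and Schuurmans \cite{yu} obtained a vector problem for weighted models with norm regularizers when $A$, $B$ and $C$ are simultaneously diagonalizable. Deng, Li and Zhang \cite{deng} extended this to regularizers that are monotone under weak majorization. They also gave an example, without simultaneous diagonalization, in which no minimizer has a diagonal core. That example excludes one form of solution, but it is a ridge problem and is solved explicitly. It leaves open whether some other low-dimensional reformulation works for general weights.

We answer this question for the model
\begin{equation}\label{prob}
\min_{X\in\R^{n\times n}}\ \|A-BXC\|_F^2+F(X),\qquad F(X)=\sum_{i=1}^n f(\sigma_i(X)),
\end{equation}
where $A,B,C\in\R^{n\times n}$ and $f$ is any semialgebraic penalty; see Assumption~\ref{ass}. Our notion of reformulation is permissive. It allows arithmetic, radicals and matrix decompositions, together with any number of calls to a global solver for problems in $d$ variables described by polynomials of degree at most $\Delta$; see Definition~\ref{def:ref}.

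We first classify the regularizers (Theorem~\ref{thm:main} and Table~\ref{tab}). Apart from a short list with closed-form solutions, every regularizer forces $d\log\Delta=\Omega(n^2)$. Since \eqref{prob} is itself a problem of bounded degree in $O(n^2)$ variables, this order is optimal. The bound holds at data arbitrarily close to simultaneously diagonal data, where the reductions of \cite{yu,deng} need only $O(n)$ variables. Among convex regularizers, ridge is the only exception.

\begin{table}[h]
\centering
\caption{Exact solvability of \eqref{prob}. An entry $\Theta(n^2)$ is the least dimension of an exact reformulation of bounded degree.}\label{tab}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lcc}
\toprule
$f(x)$ & $C=I$ & general $B,C$\\
\midrule
$bx^2$ (ridge) or $a\,\mathbb I(x\ne0)$ (rank) & closed form & closed form\\
any other $\min\{b_1x^2,\,a+b_2x^2\}$, e.g., rank plus ridge & closed form & $\Theta(n^2)$\\
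all remaining $f$ & $\Theta(n^2)$ & $\Theta(n^2)$\\
\bottomrule
\end{tabular}
\end{table}

We then fix the weight, taking $C=I$ and the nuclear norm as regularizer. Let $n-\delta$ be the largest multiplicity of a singular value of an invertible $B$. The proximal calculus of Becker, Fadili and Ochs \cite{becker} leads to a reformulation with $O(n\delta)$ variables and degree $O(n)$. Theorem~\ref{thm:nuc} shows that this is optimal up to a factor $\log n$ for \emph{every} such $B$, once $\delta$ exceeds an absolute constant.

Closed forms are known for rank constraints \cite{sondermann,friedland}, for rank plus ridge with one weight \cite{mukherjee}, and for several other constraints \cite{li,wang}. Galois-theoretic obstructions to exact solution appear in \cite{bajaj,nister,bannister}, and Duff \cite{duff} organizes them through the Galois width. Lemmas~\ref{lem:tower} and~\ref{lem:galois} follow this line. A large algebraic degree is not an obstruction in itself: the Eckart--Young problem has $\binom nr$ critical points, but its Galois group is only $\Sym(n)$ \cite{duff}. Moreover, a vector problem with $O(n)$ variables and polynomial degree can have $n^{\Theta(n)}$ critical points. Our main task is therefore to find an alternating group on as many as $2^{\Omega(n^2)}$ letters. We degenerate the optimality conditions to matrix multiplication, apply Strassen's quadratic weights \cite{strassen} to obtain $\Omega(n^2)$ coupled binary choices, and show that monodromy acts on these choices as a universal set of reversible gates.

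\section{Preliminaries and Definitions}

Optimization problems are real, while auxiliary equations are complex. We never conjugate: $\langle X,Y\rangle=\tr(X^TY)$, symmetric means $X=X^T$, and $\SO_n$ is the complex special orthogonal group. A projector is a symmetric idempotent $P$. We write $\bar P=I-P$, and $\alpha(P)=\alpha_1P+\alpha_2\bar P$ for a pair of scalars $\alpha$. Commutators and anticommutators are denoted by $[X,Y]$ and $\{X,Y\}$. The symmetric and alternating groups on $m$ letters are $\Sym(m)$ and $\Alt(m)$. A \emph{section} of a group is a quotient of a subgroup.

We fix a countable set of real constants, including those that define $f$, and let $\Bbbk\subset\CC$ be the algebraic closure of the field they generate. Data are \emph{generic} if their free entries are algebraically independent over $\Bbbk$. Almost all real data are generic.

\begin{definition}[Exact Reformulation]\label{def:ref}
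Let $d\ge1$ and $\Delta\ge2$. An exact reformulation of dimension $d$ and degree $\Delta$ for an instance is a finite procedure that starts from the data and the constants and uses the following steps:
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item perform an arithmetic operation or a comparison, or take a real radical of any order;
\item take the real and imaginary parts of a root of a univariate polynomial of degree at most $\Delta^d$;
\item obtain a minimizer, which must exist, of a polynomial over a subset of $\R^d$ given by a finite Boolean combination of polynomial inequalities, all degrees being at most $\Delta$.
\end{enumerate}
The coefficients in (b) and (c) are previously computed numbers. The procedure must output a minimizer of the instance, whichever minimizers are returned in (c).
\end{definition}

There is no limit on the number of steps or inequalities, and the procedure may depend on the instance. Steps (a) and (b) provide SVDs and eigendecompositions of order up to $\Delta^d$. Auxiliary variables count toward $d$. When the reductions of \cite{deng} apply to \eqref{prob}, they have $d=O(n)$ and $\Delta=O(1)$, with one epigraph variable for each term of $F$. By a \emph{closed form} we mean a procedure that uses only (a) and SVDs or symmetric eigendecompositions of order $n$.

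We use the following case of quantifier elimination.

\begin{theorem}[{\cite[Theorem~14.16]{bpr}}]\label{thm:qe}
There is an absolute integer $c_0\ge1$ with the following property. If a subset of $\R^{d+1}$ is described by polynomials of degree at most $\Delta$ over a subfield of $\R$, then its projection to a coordinate axis is described by polynomials of degree at most $\Delta^{c_0d}$ over that subfield.
\end{theorem}

\begin{lemma}\label{lem:tower}
Let $\KK$ be generated over $\Bbbk$ by the data of an instance, and let $N\ge3$. Suppose that, for every minimizer $X^*$, the extension $\KK(X^*)/\KK$ is finite and the Galois group of its normal closure has $\Alt(2^N)$ as a section. Then every exact reformulation satisfies $c_0d\log_2\Delta\ge N$.
\end{lemma}

\begin{proof}
Put $m=\Delta^{c_0d}$. In step (c), the optimal value is an endpoint of the set of objective values. By Theorem~\ref{thm:qe} it has degree at most $m$ over the field of computed numbers. Adjoin it. The projection of the optimal set to the first axis is nonempty, so it contains a rational number or a root of one of its nonzero defining polynomials. Fix the first coordinate at this value and repeat with the next coordinate. This produces a minimizer through extensions of degree at most $m$.

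If the solver always returns such a minimizer, the output lies in a tower $\KK=\KK_0\subset\KK_1\subset\cdots$ whose steps are radical or of degree at most $m$. Let $\mathbb E_j$ be the normal closure of $\KK_j/\KK$. The Galois group of $\mathbb E_{j+1}/\mathbb E_j$ is abelian or embeds in a power of $\Sym(m)$. A simple section of a group is a section of any given normal subgroup or of the corresponding quotient. Hence $\Alt(2^N)$ is a section of $\Sym(m)$, and $m\ge2^N$.
\end{proof}

We detect such sections analytically. A \emph{system} is a holomorphic family of equations $\mathcal E(x,\theta)=0$ with as many equations as unknowns. The unknown $x$ and the parameter $\theta$ range over complex manifolds, and $\mathcal E$ may take values in a vector bundle, as it does for critical point equations. A solution is \emph{regular} if the derivative in $x$ is invertible there.

\begin{definition}[Carrying a Group]
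Let $\Omega$ be a finite set of regular solutions at $\theta_0$. Consider the loops at $\theta_0$ along which every point of $\Omega$ continues through regular solutions and returns to $\Omega$. They induce a permutation group on $\Omega$. The system \emph{carries} a group $\Gamma$ if $\Gamma$ is a section of such a permutation group. A polynomial $W$ carries $\Gamma$ if the system $\nabla W(x)=\theta$ does.
\end{definition}

\begin{lemma}\label{lem:transfer}
The following statements hold.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item \textup{(Substitution)} Let $\varphi$ and $\theta$ be holomorphic, with each $\varphi(\cdot,\eta)$ an injective map between manifolds of equal dimension. If $\mathcal E(\varphi(x,\eta),\theta(\eta))=0$ carries $\Gamma$, so does $\mathcal E=0$. The equations may also be recombined invertibly.
\item \textup{(Elimination)} Suppose that some of the equations have a holomorphic solution $x''=\varphi(x',\theta)$ at which their derivative in $x''$ is invertible. If the remaining equations in $x'$ carry $\Gamma$, so does the whole system.
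\item \textup{(Limits)} If $\mathcal E_\eps\to\mathcal E_0$ uniformly on compact sets and $\mathcal E_0=0$ carries $\Gamma$, so does $\mathcal E_\eps=0$ for small $\eps$.
\item A system that carries $\Gamma$ still does so after a nowhere dense analytic set of parameters is removed.
\end{enumerate}
\end{lemma}

\begin{proof}
In (i) and (ii), regular solutions map injectively to regular solutions; in (ii) this is the Schur complement formula. For (iii) and (iv), choose finitely many loops that generate the permutation group. Their solution paths form a compact set of regular solutions. By the Cauchy estimates and the implicit function theorem, the paths and their permutations persist under small perturbations of the equations, the loops and the base point. An analytic set as in (iv) has real codimension at least two, so a small perturbation of the loops avoids it.
\end{proof}

We use (i)--(iii) below without further reference. Error terms are uniform on compact sets, and substitutions need only be defined and injective near the compact set in the last proof. For polynomials, the property of carrying $\Gamma$ is unaffected by rescaling the variables, multiplying by a nonzero constant, or adding an affine function.

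We also use the following consequence, which we call \emph{freezing}. If $W(\cdot,y^0)$ carries $\Gamma$, then so does $W(x,y)+\sum_i m'_ix_i^2+\sum_jm_jy_j^2$ whenever all $|m_i'|$ are small and all $|m_j|$ are large. Indeed, give the equation for $y_j$ the right-hand side $2m_jy_j^0$ and divide it by $2m_j$. It tends to $y_j=y_j^0$.

\begin{lemma}\label{lem:galois}
Let $\pi:\mathcal X\to\CC^m$ be a morphism over $\Bbbk$, where $\mathcal X$ is an irreducible variety of dimension at most $m$. Suppose that $\pi(\varphi(u))=\theta$ carries $\Gamma$ for some injective holomorphic map $\varphi$ from an $m$-dimensional manifold into $\mathcal X$. If $x\in\mathcal X$ and $\pi(x)$ is generic, then $\Bbbk(x)/\Bbbk(\pi(x))$ is finite, and $\Gamma$ is a section of the Galois group of its normal closure.
\end{lemma}

\begin{proof}
Comparing transcendence degrees shows that $x$ is a generic point of $\mathcal X$ and that $\pi$ is dominant and generically finite. The extension is thus the extension of function fields. Its Galois group is the monodromy group of $\pi$ over a Zariski open set where $\pi$ is a covering \cite{harris}. By Lemma~\ref{lem:transfer}(iv), the loops may be taken in this set, and $\varphi$ maps their solution paths to distinct lifts.
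\end{proof}

The last ingredient is the universality of reversible gates.

\begin{theorem}[\cite{coppersmith,shende}]\label{thm:gates}
For $N\ge4$, the permutations of $\mathbb F_2^N$ given by $x_a\mapsto x_a+1$, $x_a\mapsto x_a+x_b$ and $x_a\mapsto x_a+x_bx_c$, with $a,b,c$ distinct, generate $\Alt(2^N)$.
\end{theorem}

\section{Main Results}

\subsection{A Model Problem on Projectors}

All our lower bounds come from one system. Let $P=\Diag(P_1,\dots,P_\ell)$, where $P_s$ ranges over projectors of order $n_s$ and rank $r_s$. For a symmetric matrix $D=(D_{st})$ with the same partition, let $\mathcal G(D)$ be the system
\begin{equation}\label{model}
P_s\Big(\sum_{t=1}^\ell D_{st}P_tD_{ts}-M_s\Big)\bar P_s=0,\qquad s=1,\dots,\ell,
\end{equation}
with symmetric parameters $M_s$. Its solutions are the critical points of $\tr(DPDP)-2\sum_s\tr(M_sP_s)$. For an integer $k\ge3$, put
\[
N=\ell\Big(\frac{k(k+1)}2-1\Big)\ge\frac{\ell k^2}2,\qquad \Gamma=\Alt(2^N).
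\]

Given $\ell$ polynomials $W_s$, each with two marked coordinates $x_a,x_b$, a \emph{chain} of them is a polynomial
\[
\sum_{s\le\ell}W_s(x^{(s)})+\sum_{s<\ell}\tau_s\,x_a^{(s)}x_b^{(s+1)},\qquad\tau_s\in\CC.
\]
We call the terms of the second sum \emph{links}. The classification of regularizers needs only $\ell=1$, where there are no links.

\begin{lemma}\label{lem:bits}
Let $V_j$ be the set of triples of nonnegative integers with sum $j$. Some chain of copies of
\[
W_0(u)=\sum_{v\in V_{k-1}}u_{v,1}u_{v,2}u_{v,3}+\sum_{w\in V_{k-2}}u_{w+e_1,1}\,u_{w+e_2,2}\,u_{w+e_3,3},
\]
with marked coordinates $u_{(k-1)e_1,3}$ and $u_{(k-1)e_2,3}$, carries $\Gamma$.
\end{lemma}

\begin{proof}
Call the elements of $V_{k-1}$, in all copies, \emph{vertices}. Call the links and the terms of the second sum \emph{couplings}. At first we regard the coefficient of each coupling as a further parameter. Choose distinct numbers $\alpha_v>0$ and give the three equations at $v$ the right-hand side $\alpha_v^2$. When all couplings vanish, the solutions are $u_v=\pm\alpha_v(1,1,1)$, and they are regular. We identify this set $\Omega$ with the strings having one bit $x_v$ per vertex. The proof has three steps.

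\emph{Step 1: one coupling.} Let one coupling have coefficient $\tau$ and the others zero. It involves variables $w_1,\dots,w_j$ at $j\in\{2,3\}$ distinct vertices. The other two variables at the $i$th vertex equal $\alpha_i^2/w_i$. After eliminating them, the equations at these vertices are
\[
p=\alpha_i^2w_i-\alpha_i^4/w_i\quad(i=1,\dots,j),\qquad \tau=\frac p{w_1\cdots w_j}.
\]
The discriminants $p^2+4\alpha_i^6$ have simple and pairwise distinct roots. So the first $j$ equations define a smooth irreducible curve, which is a $2^j$-sheeted cover of the $p$-line, unramified at $0$ and $\infty$. Regular solutions are the points of this curve with $d\tau\neq0$. The $2^j$ points over $p=0$ are simple zeros of $\tau$ and represent the $j$ bits. As $p\to\infty$, each $w_i$ has order $p$ or $1/p$. If $m$ of them have order $p$, then $\tau$ has order $p^{1+j-2m}$. We now compute the monodromy group of $\tau$ on the completed curve. It is transitive, by irreducibility.

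For $j=2$, the poles have orders $3,1,1$. A transitive subgroup of $\Sym(5)$ with a $3$-cycle contains $\Alt(5)$. Hence every even permutation of the four points near $p=0$ occurs.

For $j=3$, the poles have orders $4,2,2,2$, so the degree is $10$. The involution $(p,w)\mapsto(-p,-w)$ preserves $\tau$ and splits a general fiber into five pairs, which monodromy permutes. The fiber over $0$ has eight simple points and one double point. It gives a transposition, which must exchange the members of a pair. By transitivity, each pair can be exchanged separately. The involution fixes every pole, so a loop around $\infty$ acts on the five pairs as a transposition. The group induced on the pairs is therefore $\Sym(5)$, and the monodromy group is the whole centralizer of the involution. Hence every permutation of $\mathbb F_2^3$ that commutes with complementation of all three bits occurs on the eight points near $p=0$.

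Joining these loops to $\tau=0$ by a short segment, we obtain permutations of $\Omega$ that act in the stated ways on the $j$ bits and fix all other bits.

\emph{Step 2: generating $\Gamma$.} The three-bit permutations include exchanges of coordinates, and the couplings connect $V_{k-1}$. So the three-bit permutations are available on any three vertices of one copy. Let $o=(k-1)e_3$, and let $\Omega_0\cong\mathbb F_2^N$ consist of the strings with $x_o=0$ in every copy. For distinct $a,b,c\ne o$ in one copy, we have the maps $x_a\mapsto x_a+1$ and $x_a\mapsto x_a+x_b+x_o$, and the exchange of $000$ with $111$ on $(x_a,x_b,x_c)$. All of them preserve $\Omega_0$.

A link between vertices $a$ and $b$ supplies the linear maps of order three on $(x_a,x_b)$. Conjugating $x_c\mapsto x_c+x_a$, for $c$ in the copy of $a$, by one of them gives $x_c\mapsto x_c+x_b$. The same holds with $a$ and $b$ exchanged. Taking commutators now gives all elementary linear maps, hence all affine bijections of $\Omega_0$. The exchange of $000$ with $111$ is affinely conjugate to $x_a\mapsto x_a+x_bx_c$. By Theorem~\ref{thm:gates}, the system with variable couplings carries $\Gamma$.

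\emph{Step 3: fixing the coefficients.} By Lemma~\ref{lem:transfer}(iv) we may keep all coupling coefficients nonzero. Each variable occurs in at most two monomials. The graph in which monomials are adjacent when they share a variable is connected. Take a spanning tree rooted at $u_{o,1}u_{o,2}u_{o,3}$ in the first copy. Working from the leaves, make the coefficient of each monomial equal to $1$ by rescaling the variable it shares with its parent. At the root use $u_{o,1}$, which occurs nowhere else. The scale factors are Laurent monomials in the coefficients. The system is thus obtained by substitution from the chain with all coefficients $1$, which therefore carries $\Gamma$.
\end{proof}

We next realize this polynomial by matrix expressions. Write $q(T)=\tr(TT^TTT^T)$.

\begin{lemma}\label{lem:quartic}
Suppose that $\min\{r_s,n_s-r_s\}\ge8k$ for all $s$. Then $\Gamma$ is carried by some chain of polynomials
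\begin{equation}\label{quartic}
q(T)+\tr(L_sTT^T)+\tr(L'_sT^TT),\qquad T\in\CC^{r_s\times(n_s-r_s)},
\end{equation}
with $L_s,L_s'$ symmetric.
\end{lemma}

\begin{proof}
Each step below is performed in all copies at once. The marked coordinates are at most rescaled and never frozen, so the links are retained by adjusting their coefficients. We describe one copy.

\emph{Step 1.} Let $X,Y,Z$ be $k\times k$ matrices, indexed from $0$ and supported on the positions $(i,j)$ with $i+j\le k-1$. Following Strassen \cite{strassen}, give the monomial $X_{ij}Y_{jl}Z_{li}$ of $\tr(XYZ)$ the weight
\[
(i+j+l-k+1)(i+j+l-k+2)\ge0.
\]
This weight is a sum of integer functions of $(i,j)$, $(j,l)$ and $(l,i)$. Scale the entries by the corresponding powers of $\eps$. In the limit only the monomials with $i+j+l\in\{k-1,k-2\}$ remain. Their sum is $W_0$, with $u_v=(Y_{jl},Z_{li},X_{ij})$ for $v=(i,j,l)\in V_{k-1}$. So a chain of the polynomials $\tr(XYZ)$, with these supports, carries $\Gamma$.

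\emph{Step 2.} For $T_0=\left(\begin{smallmatrix}X&Z^T\\Y^T&I\end{smallmatrix}\right)$ we have
\[
q(T_0)-2\langle Y,Y\rangle-2\langle Z,Z\rangle=k+4\tr(XYZ)+\text{terms of degree four}.
\]
Scaling $X,Y,Z$ by $\eps$ and dividing by $\eps^3$ removes the last terms in the limit. Now let $T_0$ be an arbitrary matrix of order $2k$. Let $(m_{ab})$ be the sum of two matrices: the first has entry $\lambda^{2(i+j-k)+1}$ at position $(i,j)$ of each of its four blocks, and the second is constant on the blocks, with values $\left(\begin{smallmatrix}0&-2\\-2&\lambda\end{smallmatrix}\right)$. As $\lambda\to\infty$, the first matrix tends to $0$ on the three supports, and $m_{ab}\to\infty$ everywhere else. By freezing, a chain of the polynomials $q(T_0)+\sum m_{ab}(T_0)_{ab}^2$ carries $\Gamma$ for large $\lambda$. Since $(m_{ab})$ has rank at most three, this polynomial equals
\begin{equation}\label{masses}
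q(T_0)+\sum_{t=1}^3\langle B_tT_0C_t,B_tT_0C_t\rangle
\end{equation}
for some complex diagonal matrices $B_t,C_t$.

\emph{Step 3.} Partition the rows of $T$ into four blocks of size $2k$, labeled $0,1,2,3$, and a remainder labeled $4$. Do the same for the columns, but label the remainder $5$. Adding $\lambda(i-j)\langle T_{ij},T_{ij}\rangle$ for all blocks $(i,j)$ preserves the form \eqref{quartic}. By freezing, it therefore suffices to consider $T=T'+K$, where $T'=\Diag(T_0,T_1,T_2,T_3,0)$ and $K$ is fixed. Take $K_{0t}=B_t/(2\eps)$ and $K_{t0}=C_t$ for $t=1,2,3$, with all other blocks zero. Up to an affine function,
\[
q(T'+K)=\sum_{t=0}^3q(T_t)+2\tr(KK^TT'T'^T)+2\tr(K^TKT'^TT')+\frac2\eps\sum_{t=1}^3\tr(B_tT_0C_tT_t).
\]
There is no cubic term because the diagonal blocks of $K$ vanish. Choose $L_s,L_s'$ to cancel the two middle terms and to add $-\eps^{-2}\sum_{t\ge1}\langle T_t,T_t\rangle$. With $T_t=\eps U_t^T$ for $t\ge1$, the result tends to
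\[
q(T_0)+\sum_{t=1}^3\big(2\langle B_tT_0C_t,U_t\rangle-\langle U_t,U_t\rangle\big).
\]
Eliminating $U_t=B_tT_0C_t$ gives \eqref{masses}.
\end{proof}

\begin{proposition}\label{prop:model}
If $\min\{r_s,n_s-r_s\}\ge8k$ for all $s$, then $\mathcal G(D)$ carries $\Gamma$ for some invertible block tridiagonal symmetric matrix $D$.
\end{proposition}

\begin{proof}
Put $S=2P-I$. Up to scaling and constants, the functions underlying $\mathcal G(D)$ are $\tr(DSDS)$ plus arbitrary linear functions of $S$. Near $J_s=\Diag(I_{r_s},-I_{n_s-r_s})$ we use the chart
\[
S_s=\begin{pmatrix}(I-YY^T)^{1/2}&Y\\Y^T&-(I-Y^TY)^{1/2}\end{pmatrix},\qquad Y=\eps T.
\]
Then $\tr(J_sS_sJ_sS_s)=n_s-4\langle Y,Y\rangle$ and $\tr(J_sS_s)=n_s-\langle Y,Y\rangle-q(Y)/4+O(\eps^6)$. Hence
\[
\tr(J_sS_sJ_sS_s)-4\tr(J_sS_s)-2\eps^2\tr\big(\Diag(L_s,-L_s')S_s\big)
\]
is a constant plus $\eps^4$ times \eqref{quartic}, up to $O(\eps^6)$. Take $D_{ss}=J_s$.

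To produce the links, associate with an entry $T_{ij}$ the vector $a=(e_i,e_j)\in\CC^{n_s}$, so that $a^TS_sa=2\eps T_{ij}+O(\eps^2)$. If $a,b$ are associated with the two ends of the $s$th link, take $D_{s,s+1}=\eps\sqrt{\tau_s/8}\,ab^T$. This adds $\eps^4$ times the link to $\tr(DSDS)$, up to $O(\eps^5)$. Linear functions of $T$ are linear in $S$. Dividing by $\eps^4$ and applying Lemma~\ref{lem:quartic}, we see that $\mathcal G(D)$ carries $\Gamma$ for small $\eps$. Adding a small multiple of $I$ makes $D$ invertible.
\end{proof}

\subsection{Classification of Spectral Regularizers}

We return to \eqref{prob}. The regularization parameter is absorbed into $f$.

\begin{assumption}\label{ass}
The function $f:\R\to[0,\infty]$ is even, lower semicontinuous, semialgebraic and non-decreasing on $\R_+$, with $f(0)=0$.
\end{assumption}

We call $f$ \emph{two-piece} if
\begin{equation}\label{twopiece}
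f(x)=\min\{b_1x^2,\ a+b_2x^2\},\qquad 0\le a<\infty,\quad0\le b_2\le b_1\le\infty,
\end{equation}
with the convention $\infty\cdot0=0$. The \emph{ridge} penalties $bx^2$ with $0\le b\le\infty$ are of this form. So are the \emph{rank} penalties, for which $(b_1,b_2)=(\infty,0)$.

For $\omega>0$, let $\psi(\omega)$ minimize $(x-\omega)^2+f(x)$. This minimizer is monotone and semialgebraic in $\omega$, and it lies in $[0,\omega]$. After finitely many points are removed, $(0,\infty)$ splits into intervals on which $\psi$ is single-valued and analytic. We consider $\psi$ only on these intervals. On each of them, the Zariski closure of the arc $(x,y)=(\psi(\omega),\omega-\psi(\omega))$ is an irreducible plane curve over $\Bbbk$, which we call a \emph{branch}.

Given branches $\mathcal C_1,\dots,\mathcal C_n$, with repetitions allowed, let $\Lambda$ be the Zariski closure of
\[
\{(U\Diag(x)V^T,\ U\Diag(y)V^T):\ U,V\in\SO_n,\ (x_i,y_i)\in\mathcal C_i\}.
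\]
It is irreducible, of dimension at most $n(n-1)+n=n^2$. The next lemma allows us to test real minimizers at complex points of $\Lambda$ and with complex weights.

\begin{lemma}\label{lem:kkt}
Let $H,H'$ be invertible complex symmetric matrices. Suppose that the system
\begin{equation}\label{kkt}
HXH'+Y=G,
\end{equation}
with parameter $G$, carries $\Gamma$ when $(X,Y)$ ranges over an $n^2$-dimensional manifold mapped injectively and holomorphically into $\Lambda$. Then there is a nonempty open set of real data $(A,B,C)$ in which every exact reformulation of a generic instance satisfies $c_0d\log_2\Delta\ge N$. If $H'=I$, the same holds for data $(A,B)$ with $C=I$.
\end{lemma}

\begin{proof}
Let $A_0$ be diagonal with distinct entries, the $i$th lying in an interval of $\mathcal C_i$. Take data near $(A_0,I,I)$ with $\|B\|_2\|C\|_2<1$. Minimizers exist and are uniformly bounded. Let $X^*$ be one, and put $Y^*=B^T(A-BX^*C)C^T$ and $Z=X^*+Y^*$. For all $X$,
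\[
\|A-BXC\|_F^2-\|A-BX^*C\|_F^2\le\|X-Z\|_F^2-\|X^*-Z\|_F^2.
\]
So $X^*$ also minimizes $\|X-Z\|_F^2+F(X)$. The matrix $Z$ is close to $A_0$. By von Neumann's trace inequality and its equality case, $X^*=U\Diag(\psi(\sigma_i(Z)))V^T$ for an SVD $Z=U\Diag(\sigma(Z))V^T$. As $\det Z>0$, we may order the columns to match the branches and choose their signs so that $U,V\in\SO_n$. Thus $(X^*,Y^*)\in\Lambda$.

For invertible $B,C$ and $(X,Y)\in\Lambda$, define
\[
\pi(B,C,X,Y)=(BXC+B^{-T}YC^{-T},\,B,\,C).
\]
Then $\pi(B,C,X^*,Y^*)=(A,B,C)$. Write $H=B_0^TB_0$ and $H'=C_0C_0^T$ over $\CC$. With the weights fixed at $B_0,C_0$, the equations for the fibers of $\pi$ are equivalent to \eqref{kkt}. Lemmas~\ref{lem:galois} and~\ref{lem:tower} now apply. If $H'=I$, keep $C=I$ throughout.
\end{proof}

The following computation connects \eqref{kkt} with the model problem for $\ell=1$.

\begin{lemma}\label{lem:two}
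Suppose that $\mathcal G(D)$ carries $\Gamma$, with $\ell=1$. Let $\alpha,\beta,\gamma\in\CC^2$ satisfy
\[
\kappa:=\gamma_1-\gamma_2-(\alpha_1-\alpha_2)(\beta_1+\beta_2)\ne0.
\]
Consider a system
\begin{equation}\label{two}
R+\{D,\alpha(P)\}+\eps\big(\{D,\beta(P)R\}+D\gamma(P)D\big)+O(\eps^2)=L,
\end{equation}
whose unknowns are $P$ and a symmetric matrix $R$ commuting with $P$, and whose parameter $L$ is symmetric. It carries $\Gamma$ for small $\eps\ne0$.
\end{lemma}

\begin{proof}
The matrix $R^0=(\alpha_2-\alpha_1)(PDP-\bar PD\bar P)$ commutes with $P$ and satisfies $R^0+\{D,\alpha(P)\}=(\alpha_1+\alpha_2)D$. Substitute $R=R^0+\eps R'$ and $L=(\alpha_1+\alpha_2)D+\eps L'$, and divide by $\eps$. The limit is
\[
R'+\{D,\beta(P)R^0\}+D\gamma(P)D=L'.
\]
The part commuting with $P$ determines $R'$. The remaining part is
\[
P\big(\kappa DPD+(\gamma_2+\beta_2(\alpha_1-\alpha_2))D^2-L'\big)\bar P=0,
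\]
which is \eqref{model} after an affine change of parameter.
\end{proof}

\begin{theorem}\label{thm:main}
There is an absolute constant $c>0$ such that the following hold under Assumption~\ref{ass} for all $n\ge96$.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item If $f$ is a ridge or rank penalty, then \eqref{prob} has a closed-form solution for all $A,B,C$.
\item If $f$ is any other two-piece function, then \eqref{prob} has a closed-form solution whenever $C=I$. However, for almost every $(A,B,C)$ in a nonempty open set, every exact reformulation satisfies $d\log\Delta\ge cn^2$.
\item If $f$ is not two-piece, then for $C=I$ and almost every $(A,B)$ in a nonempty open set, every exact reformulation satisfies $d\log\Delta\ge cn^2$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Closed forms.} A ridge problem is a linear system, or has the solution $0$ if $b=\infty$. A rank-penalized problem is solved by comparing the rank-constrained solutions of \cite{sondermann,friedland}. Now let $f$ be as in \eqref{twopiece} and $C=I$. We have
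\[
F(X)=\min_P\ \big(b_1\|X\bar P\|_F^2+b_2\|XP\|_F^2+a\tr P\big)
\]
over real projectors $P$ of all ranks. Put $X_i=(B^TB+b_iI)^\dagger B^TA$, with $X_i=0$ if $b_i=\infty$, and $N_i=A^T(A-BX_i)$. For fixed $P$ the objective splits into ridge problems with data $A\bar P$ and $AP$. It is minimized by $X_1\bar P+X_2P$, with value $\tr N_1+\tr((N_2-N_1+aI)P)$. So we take for $P$ the spectral projector of $N_1-N_2$ for the eigenvalues greater than $a$.

For the lower bounds, let $\ell=1$ and $k=\lfloor n/32\rfloor$, so that $N=\Omega(n^2)$. It suffices to verify the hypothesis of Lemma~\ref{lem:kkt}. Except in the last case below, $D$ is given by Proposition~\ref{prop:model} with $n_1=n$ and $r_1=8k$, and two branches are used with multiplicities $8k$ and $n-8k$.

We use one parametrization throughout. Fix $h$ and $g\ne0$. Suppose that each chosen branch contains an arc $x=\xi_i(z)$, $y=z-h\xi_i(z)$, with $\xi_i$ holomorphic near $g$ and the values $\xi_i(g)$ distinct. Let $P_i$ be mutually orthogonal projectors that sum to $I$ and have the chosen multiplicities as ranks. Let $S$ be symmetric, near $gI$, and commute with every $P_i$. For $Q\in\SO_n$, put
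\begin{equation}\label{param}
\chi=\sum_i\xi_i(S)P_i,\qquad X=\chi Q,\qquad Y=(S-h\chi)Q.
\end{equation}
These variables form a manifold of dimension $n^2$. When $S$ has distinct eigenvalues, $S$ and the $P_i$ have a common orthonormal eigenbasis, so $(X,Y)\in\Lambda$. By density this always holds. The map is injective: $hX+Y=SQ$ determines $S^2$, hence $S$ and $Q$, and then $\chi$ determines the $P_i$. With two branches we write $P=P_1$.

\emph{The lower bound in (ii).} Here $a>0$, $b_2<b_1$ and $(b_1,b_2)\ne(\infty,0)$. The two lines $y=b_ix$ are branches, where $b_1=\infty$ stands for $x=0$. Thus $\xi_i(z)=\rho_iz$ with $\rho_i=1/(h+b_i)$, and we take $g=1$. We can choose $h>0$ with $1/h\ne\rho_1+\rho_2$: any large $h$ works if $b_1<\infty$, and any $h$ works otherwise. Put
\[
H=hI+\eps D,\qquad H'=H/h,\qquad S=I+\eps R,\qquad Q=e^{\eps K},\qquad G=I+\eps L,
\]
with $K$ skew-symmetric and $L$ symmetric. Then \eqref{kkt} reads $SQ+\eps\{D,X\}+\eps^2DXD/h=G$. Its skew-symmetric part, divided by $\eps$, is $K+O(\eps)=0$, and $K=0$ solves it exactly. Eliminating $K$ leaves \eqref{two} with $\alpha=\beta=\rho$ and $\gamma=\rho/h$. Since $\kappa=(\rho_1-\rho_2)(1/h-\rho_1-\rho_2)\ne0$, Lemma~\ref{lem:two} applies.

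\emph{The lower bound in (iii).} Let $\psi_\lambda$ be the function $\psi$ for $f/\lambda$. We claim that $\psi_\lambda(\omega)/\omega$ takes at least three values for some positive integer $\lambda$. The envelope $e_\lambda(\omega)=\min_x\{\lambda(x-\omega)^2+f(x)\}$ is continuous, vanishes at $0$, and has derivative $2\lambda(\omega-\psi_\lambda(\omega))$ on the intervals. If the ratio takes at most two values, it is piecewise constant and can only jump upward, because $\psi_\lambda$ is monotone. Then $e_\lambda$ is two-piece. Suppose this happens for every $\lambda$. As $\lambda\to\infty$ we have $e_\lambda\to f$ pointwise, and along a subsequence the coefficients in \eqref{twopiece} converge in $[0,\infty]$. So $f$ is two-piece, being a ridge penalty if $a\to\infty$. This proves the claim. Rescaling $A$ and $B$, we may assume $\lambda=1$.

Take $H'=I$ and $H=hI+\eps D_0$ with $D_0$ symmetric. By \eqref{param}, equation \eqref{kkt} reads $(S+\eps D_0\chi)Q=G$. Near $gI$, the matrix $GG^T$ and the orthogonal polar factor of $G$ are holomorphic coordinates. The equation for the polar factor determines $Q$. Writing $S^2=g^2I+\eps R$ and $GG^T=g^2I+\eps L$, we are left with
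\begin{equation}\label{onesided}
R+\{D_0,\chi S\}+\eps D_0\chi^2D_0=L.
\end{equation}
There are two cases.

\emph{Case 1: $\psi(\omega)/\omega$ is nonconstant on some interval.} Take $D_0=D$, so that $H$ is invertible for small $\eps\neq0$, and put $x_i=\xi_i(g)$. Expanding $\chi S$ shows that \eqref{onesided} has the form \eqref{two} with $\alpha_i=gx_i$, $\beta_i=(x_i+g\xi_i'(g))/(2g)$ and $\gamma_i=x_i^2$. Hence
\[
\kappa=\tfrac12(x_1-x_2)\big(x_1+x_2-g\xi_1'(g)-g\xi_2'(g)\big).
\]
It remains to choose the two arcs, $h$ and $g$ so that $\kappa\ne0$. By semialgebraicity, $\psi(\omega)/\omega$ and $\psi'(\omega)$ have a common limit $\rho_0\in[0,1]$ as $\omega\downarrow0$. Choose $\omega_1$ such that $\rho_1=\psi(\omega_1)/\omega_1$ differs from $0$, $\rho_0$ and $\psi'(\omega_1)$. For small $\omega_2>0$ put $x_i=\psi(\omega_i)$ and
\[
h=1-\frac{\omega_1-\omega_2}{x_1-x_2}.
\]
The function $z(\omega)=\omega+(h-1)\psi(\omega)$, which is $hx+y$ along the arcs, has the same value $g$ at $\omega_1$ and $\omega_2$. As $\omega_2\downarrow0$, we have $h-1\to-1/\rho_1$. So $z'(\omega_1)\to1-\psi'(\omega_1)/\rho_1\ne0$, while $z'(\omega_2)$ and $g/\omega_2$ both tend to $1-\rho_0/\rho_1\ne0$. Thus $g\ne0$, both arcs are graphs $x=\xi_i(z)$ near $g$, and the derivatives $\xi_i'(g)$ stay bounded. Since $g\to0$ and $x_2\to0$, we get $\kappa\to x_1^2/2\ne0$. Lemma~\ref{lem:two} applies.

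\emph{Case 2: $\psi(\omega)/\omega$ has distinct constant values $\rho_1,\rho_2,\rho_3$ on three intervals.} Take $h=g=1$, $\xi_i(z)=\rho_iz$, and multiplicities $8k,8k,n-16k$. With $\Sigma=\sum_i\rho_iP_i$, equation \eqref{onesided} tends to $R+\{D_0,\Sigma\}=L$. Eliminating $R$ leaves the critical point equations of $\tr(D_0\Sigma^2)-\tr(L\Sigma)$ on the manifold of such $\Sigma$. Now $P_1+P_2$ is a polynomial of degree exactly two in $\Sigma$. It therefore suffices to show, for one symmetric $D_1$, that the critical point equations of
\begin{equation}\label{flag}
\tr\big(D_1(P_1+P_2)\big)-\tr\big(L(\Sigma-\rho_3I)\big)
\end{equation}
carry $\Gamma$. Take $D$ from Proposition~\ref{prop:model} with $n_1=16k$ and $r_1=8k$. As $n-16k\ge16k$, we can write $D=V^TV$ with $V\in\CC^{(n-16k)\times16k}$. Let $\nu=(\rho_1-\rho_3,\rho_2-\rho_3)$ and $D_1=\Diag(D^{-1},0)$. Introduce unknowns $(P,K)$ and a parameter $L_1$ by
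\[
\Sigma-\rho_3I=O\Diag(\nu(P),0)O^T,\quad O=\exp\begin{pmatrix}0&-\eta K^T\\\eta K&0\end{pmatrix},\quad L=\begin{pmatrix}\eta^2L_1&\eta V^T\\\eta V&0\end{pmatrix}.
\]
After subtracting $\tr D^{-1}$ and dividing by $\eta^2$, the function \eqref{flag} tends, as $\eta\to0$, to
\[
-\tr(KD^{-1}K^T)-2\langle V\nu(P),K\rangle-\tr(L_1\nu(P)).
\]
Eliminating $K=-V\nu(P)D$ gives $\tr(D\nu(P)D\nu(P))-\tr(L_1\nu(P))$. Up to a constant, this is $(\rho_1-\rho_2)^2\tr(DPDP)$ plus an arbitrary linear function of $P$. We have reached $\mathcal G(D)$, which completes the proof.
\end{proof}

Part (iii) covers the nuclear norm, $\|X\|_{S_p}^p$ for every rational $p>0$ other than $2$, the elastic net, Huber, SCAD and minimax concave penalties, and the constraint $\|X\|_2\le1$. A convex two-piece function is a ridge penalty, so part (iii) covers all other convex $f$. By the proof of Lemma~\ref{lem:kkt}, the closure of each open set in the theorem contains data with $A$ diagonal and $B,C$ scalar.

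The lower bounds are sharp in order. Indeed, \eqref{prob} becomes a single problem of dimension $O(n^2)$ and bounded degree when $X$, the factors of its SVD, and epigraph variables for $f$ are taken as unknowns. The theorem also classifies spectral \emph{losses} with a ridge regularizer. For invertible weights, the substitution $X'=A-BXC$ turns $F(A-BXC)+\|X\|_F^2$ into \eqref{prob} with data $(B^{-1}AC^{-1},B^{-1},C^{-1})$.

\subsection{Nuclear Norm Regularization with a Prescribed Weight}

We now ask which individual weights permit a reduction. Fix $\mu>0$ and an invertible $B\in\R^{n\times n}$, include them among the constants, and consider the regression problem of \cite{yuan}:
\begin{equation}\label{nuc}
\min_{X\in\R^{n\times n}}\ \|A-BX\|_F^2+2\mu\|X\|_*.
\end{equation}
Let $\delta=\min_h\rank(B^TB-hI)$, so that $n-\delta$ is the largest multiplicity of a singular value of $B$.

The unique minimizer $X^*$ is characterized by $Y:=B^T(A-BX^*)\in\mu\,\partial\|X^*\|_*$. In particular, $X^*Y^T$ is symmetric of rank $r=\rank X^*$, and $X^*Y^TY=\mu^2X^*$. Put
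\[
E=\mu^2(BB^T)^{-1},\qquad W=\mu^{-2}BX^*Y^TB^T,\qquad S=E-(A-BX^*)(A-BX^*)^T.
\]
Then $A=(I+W)(A-BX^*)$ and $WS=0$. Consequently, with $M=AA^T$,
\begin{equation}\label{red}
(I+W)E(I+W)-S=M.
\end{equation}
The pairs of complex symmetric matrices with $\rank W=r$ and $WS=0$ form a vector bundle $\mathcal X_r$ over the symmetric matrices of rank $r$. It is smooth and irreducible, of dimension $n(n+1)/2$. Let $\mathcal N_r(E)$ be the system \eqref{red}, with symmetric parameter $M$, on the open subset where $\rank W^2=r$. On this subset the projector onto the range of $W$ exists and is holomorphic in $W$.

\begin{lemma}\label{lem:compress}
Let $U\in\CC^{n\times n'}$ satisfy $U^TU=I$. If $\mathcal N_r(U^TEU)$ carries $\Gamma$, so does $\mathcal N_r(E)$.
\end{lemma}

\begin{proof}
After a complex orthogonal change of basis, $U^TEU$ is the leading block $E_{11}$. Let $(W_1,S_1)$ be the unknowns of $\mathcal N_r(E_{11})$, and let $P$ project onto the range of $W_1$. With a free matrix $K$ and a symmetric matrix $S_2$, put
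\[
J=\begin{pmatrix}I&0\\-\eps KP&I\end{pmatrix},\quad W=J\begin{pmatrix}W_1&0\\0&0\end{pmatrix}J^T,\quad S=J^{-T}\begin{pmatrix}S_1&\bar PK^T\\K\bar P&\eps^{-1}I+S_2\end{pmatrix}J^{-1}.
\]
Then $WS=0$. The substitution is injective, since $W$ determines $W_1$ and $KP$, and then $S$ determines the rest. We have $W\to\Diag(W_1,0)$, $S_{11}\to S_1$ and $S_{21}\to K$. For $M=\Diag(M_1,-\eps^{-1}I)$, equation \eqref{red} therefore tends to $\mathcal N_r(E_{11})$ together with $K=E_{21}(I+W_1)$ and $S_2=E_{22}$. Eliminate $K$ and $S_2$.
\end{proof}

The next proposition shows that a perturbation of rank $O(k)$ can serve arbitrarily many blocks of the model problem at once.

\begin{proposition}\label{prop:lowrank}
Let $r=r_1+\dots+r_\ell$ with $8k\le r_s\le16k$. There is a symmetric matrix $D$ of order $2r$ and rank at most $192k$ such that $\mathcal N_r(I+\eps D)$ carries $\Gamma$ for small $\eps\ne0$.
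\end{proposition}

\begin{proof}
Use blocks of order $n_s=2r_s$. We first compute a limit of the system for arbitrary $D$, and then choose $D$.

\emph{Step 1.} Fix distinct numbers $z_s>1$ and put $T_0=\Diag(z_s^2I)$. Let $P$ be as in \eqref{model}, let $R$ be block diagonal, symmetric and commuting with $P$, and let $K$ be skew-symmetric with zero diagonal blocks. With $T=T_0+\eps R$ and $O=e^{\eps K}$, substitute
\[
W=O(T^{1/2}-I)PO^T,\qquad S=O(I-T)\bar PO^T.
\]
Then $(I+W)^2-S=OTO^T$. This matrix determines $K$ and $R$ by the inverse function theorem, and then $W$ determines $P$. So the substitution is injective, and \eqref{red} becomes
\[
OTO^T+\eps(I+W)D(I+W)=M.
\]
Put $\zeta_s=z_sP_s+\bar P_s$, $\zeta=\Diag(\zeta_s)$ and $\Phi=\zeta D\zeta$. The matrix $R^0_s=z_sD_{ss}-\Phi_{ss}$ commutes with $P_s$. Let $R=R^0+\eps R'$ and $M=\Diag(z_s^2I+\eps z_sD_{ss}+\eps^2L_s)$.

The off-diagonal blocks of the equation, divided by $\eps$, tend to $(z_t^2-z_s^2)K_{st}+\Phi_{st}=0$. The diagonal blocks, divided by $\eps^2$, tend to
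\[
\Big(R'+\tfrac12[K,[K,T_0]]+[K,\Phi]-\zeta[K,D]\zeta+\dot\zeta D\zeta+\zeta D\dot\zeta\Big)_{ss}=L_s,
\]
where $\dot\zeta$ is block diagonal with $\dot\zeta_s=R^0_sP_s/(2z_s)=\frac12(1-z_s)P_sD_{ss}P_s$. Eliminate $K_{st}=\Phi_{st}/(z_s^2-z_t^2)$. The second and third terms together become $\sum_{t\ne s}\Phi_{st}\Phi_{ts}/(z_s^2-z_t^2)$. Eliminating $R'$ as well leaves
\[
P_s\Big(\sum_{t\ne s}D_{st}\frac{z_s\zeta_t^2-(z_s^2+z_s)\zeta_t}{z_s^2-z_t^2}D_{ts}+\frac{1-z_s}2D_{ss}P_sD_{ss}-L_s\Big)\bar P_s=0.
\]
Since $\zeta_t^j=I+(z_t^j-1)P_t$, the coefficient of $D_{st}P_tD_{ts}$ is $-z_s(z_t-1)/(z_s+z_t)$ for every $t$, including $t=s$. The constant terms can be absorbed into $L_s$. After multiplication by $(1-z_s)/z_s$, the limit is therefore $\mathcal G(\widetilde D)$, where
\begin{equation}\label{kernel}
\widetilde D_{st}=\sqrt{\frac{(z_s-1)(z_t-1)}{z_s+z_t}}\,D_{st}=\vartheta_{st}\nu_s\nu_tD_{st},\quad \vartheta_{st}^2=\frac{2\sqrt{z_sz_t}}{z_s+z_t},\quad\nu_s^2=\frac{z_s-1}{\sqrt{2z_s}}.
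\end{equation}

\emph{Step 2.} Let $\widehat D$ be the block tridiagonal matrix from Proposition~\ref{prop:model}. Take $z_s=\eta^{-4s}$ with $\eta>0$ small, so that $\vartheta_{st}$ has order $\eta^{|s-t|}$. The block tridiagonal matrix $D'=(\widehat D_{st}/\vartheta_{st})$ is $O(\eta^{-1})$. Let $V$ have three block columns of width $32k$. Its $s$th block row has $[\,I_{n_s}\ \ 0\,]$ in block column $s\bmod3$ and zeros elsewhere. Then
\[
D''=\tfrac12(D'VV^T+VV^TD')
\]
is symmetric, has rank at most $192k$, and is $O(\eta^{-1})$. It agrees with $D'$ in the blocks with $|s-t|\le1$, because three consecutive indices have distinct residues. Put $D_{st}=D''_{st}/(\nu_s\nu_t)$, which preserves the rank. By \eqref{kernel}, $\widetilde D=\widehat D+O(\eta)$. So $\mathcal G(\widetilde D)$ carries $\Gamma$ for small $\eta$, and Step 1 finishes the proof.
\end{proof}

\begin{theorem}\label{thm:nuc}
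There is an absolute constant $c>0$ such that the following hold for every invertible $B$ and every $\mu>0$.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item For every $A$, problem \eqref{nuc} has an exact reformulation of dimension $n(\delta+2)$ and degree $2n$.
\item Let $r\le n/4$ and $\min\{r,\delta\}\ge576$. The set of $A$ with $\rank X^*=r$ has nonempty interior. For almost every $A$ in this set, every exact reformulation satisfies
\[
d\log\Delta\ge c\,r\min\{r,\delta\}.
\]
\end{enumerate}
In particular, if $\delta\ge2304$, the least dimension that suffices for all $A$ at degree $2n$ is $\Omega(n\delta/\log n)$ and $O(n\delta)$.
\end{theorem}

\begin{proof}
(i) We write the root-finding problem of \cite[Section~3.2]{becker} in polynomial form. Let $B^TB=hI+U_1U_2^T$ with $h>0$ and $U_1,U_2\in\R^{n\times\delta}$. For $V\in\R^{\delta\times n}$ put $Z=B^TA-U_1V$. A matrix $X$ is optimal exactly when, for $V=U_2^TX$, the matrix $hX$ arises from $Z$ by soft thresholding its singular values at $\mu$. Take as unknowns $V$, numbers $\sigma_1,\dots,\sigma_n\ge0$, and the coefficients of a polynomial $p$ of degree less than $n$. Impose
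\[
\det(xI-ZZ^T)\equiv\prod_i(x-\sigma_i^2),\qquad\sigma_ip(\sigma_i^2)=\max\{\sigma_i-\mu,0\},\qquad hV=U_2^Tp(ZZ^T)Z.
\]
These constraints have degree at most $2n$, and they are feasible by interpolation. Every feasible point gives $X^*=p(ZZ^T)Z/h$.

(ii) The maps $(X,Y)\mapsto X+Y$ and $(X,Y)\mapsto B^TBX+Y$ are homeomorphisms from the graph of $\mu\,\partial\|\cdot\|_*$ onto $\R^{n\times n}$, and the second equals $B^TA$ at the minimizer. The open condition $\sigma_r(X+Y)>\mu>\sigma_{r+1}(X+Y)$ gives $\rank X=r$. This proves the first claim.

Take $k=\lfloor\min\{r,\delta\}/192\rfloor\ge3$ and $\ell=\lfloor r/(8k)\rfloor$. Then $r$ splits as in Proposition~\ref{prop:lowrank}, and $N\ge rk/32$. We show that $\mathcal N_r(E)$ carries $\Gamma$.

Let $e>0$ be an eigenvalue of $E$ of multiplicity $n-\delta$, and take an orthonormal eigenbasis. If $\delta\le n/2$, pair each of the $\delta$ basis vectors for other eigenvalues with a different basis vector for $e$. This gives $\delta$ planes and $n-2\delta$ remaining eigenlines for $e$. If $\delta>n/2$, order the eigenvalues and pair the $i$th basis vector with the $(i+\lceil n/2\rceil)$th, obtaining $\lfloor n/2\rfloor$ planes. In both cases we have at least $2r$ mutually orthogonal invariant subspaces, of which at least $192k$ are planes. Each plane has two distinct eigenvalues, so $u^TEu$ takes every complex value on its complex vectors with $u^Tu=1$.

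Choosing one vector from each of $2r$ of these subspaces, we obtain $U^TU=I$ and $U^TEU=e(I+D')$ for any diagonal $D'$ of order $2r$ and rank at most $192k$. Multiplying $U$ by orthogonal matrices gives every orthogonally diagonalizable $D'$ of such rank. These are dense among the symmetric matrices of rank at most $192k$. We may thus take $D'$ as close as we wish to the matrix $\eps D$ of Proposition~\ref{prop:lowrank}. The factor $e$ is removed by rescaling $S$ and $M$. By Lemma~\ref{lem:compress}, $\mathcal N_r(E)$ carries $\Gamma$.

Now let $A$ be generic with $\rank X^*=r$. Then $M=AA^T$ is a generic symmetric matrix. By Lemma~\ref{lem:galois} for $\mathcal X_r$, the Galois group of the normal closure of $\Bbbk(W,S)/\Bbbk(M)$ has $\Gamma$ as a section. An element of $\Bbbk(A)$ that is algebraic over $\Bbbk(M)$ has a finite orbit under right multiplication of $A$ by the connected group $\SO_n$. It is therefore invariant, and so lies in the quadratic extension $\Bbbk(M,\det A)$. Extending the base field to $\Bbbk(A)$ thus replaces the Galois group by a subgroup of index at most two, which retains the simple section $\Gamma$. Since the entries of $W$ and $S$ lie in $\Bbbk(A,X^*)$, and $X^*=B^{-1}W(I+W)^{-1}A$, Lemma~\ref{lem:tower} gives (ii). The last assertion follows with $r=\lfloor n/4\rfloor$.
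\end{proof}

For example, suppose that the singular values of $B$ are distinct, or that they take two values with multiplicity $n/2$ each. Then a reformulation of bounded degree for all $A$ needs $\Omega(n^2)$ variables, however close $B$ is to the identity. A reformulation with $O(n)$ variables and polynomial degree exists for all $A$ if $\delta=O(1)$, and only if $\delta=O(\log n)$.

\section{Conclusion}

For the squared Frobenius loss and separable semialgebraic regularizers, there is no intermediate case between a closed-form solution and a problem of essentially full dimension. Outside the listed exceptions, some structural hypothesis on the data, such as simultaneous diagonalization, is needed for any exact vector reformulation, not only for one with a diagonal core. For the nuclear norm, the possible saving is governed by the rank distance from $B^TB$ to the scalar matrices.

These bounds concern exact algebraic reformulations and place no restriction on iterative methods. We have not optimized the constants. It remains open to remove the logarithmic factor in Theorem~\ref{thm:nuc}, to treat small $\delta$, and to classify nonseparable regularizers.

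\begin{thebibliography}{99}
\bibitem{bajaj} C.~Bajaj. The algebraic degree of geometric optimization problems. \emph{Discrete Comput. Geom.} 3 (1988), 177--191.
\bibitem{bannister} M.~J. Bannister, W.~E. Devanny, D.~Eppstein, and M.~T. Goodrich. The Galois complexity of graph drawing. arXiv:1408.1422, 2014.
\bibitem{bpr} S.~Basu, R.~Pollack, and M.-F. Roy. \emph{Algorithms in Real Algebraic Geometry}, 2nd ed. Springer, 2006.
\bibitem{becker} S.~Becker, J.~Fadili, and P.~Ochs. On quasi-Newton forward-backward splitting: proximal calculus and convergence. \emph{SIAM J. Optim.} 29 (2019), 2445--2481.
\bibitem{coppersmith} D.~Coppersmith and E.~Grossman. Generators for certain alternating groups with applications to cryptography. \emph{SIAM J. Appl. Math.} 29 (1975), 624--627.
\bibitem{deng} S.~Deng, X.~Li, and Y.~Zhang. Exact low-dimensional reformulations for regularized spectral approximation. arXiv:2608.27052, 2026.
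\bibitem{duff} T.~Duff. A Galois-theoretic complexity measure for solving systems of algebraic equations. arXiv:2503.17884, 2025.
\bibitem{eckart} C.~Eckart and G.~Young. The approximation of one matrix by another of lower rank. \emph{Psychometrika} 1 (1936), 211--218.
\bibitem{friedland} S.~Friedland and A.~Torokhti. Generalized rank-constrained matrix approximations. \emph{SIAM J. Matrix Anal. Appl.} 29 (2007), 656--659.
\bibitem{harris} J.~Harris. Galois groups of enumerative problems. \emph{Duke Math. J.} 46 (1979), 685--724.
\bibitem{li} Z.~Li and L.-H. Lim. Generalized matrix nearness problems. arXiv:2209.14954, 2022.
\bibitem{mirsky} L.~Mirsky. Symmetric gauge functions and unitarily invariant norms. \emph{Quart. J. Math.} 11 (1960), 50--59.
\bibitem{mukherjee} A.~Mukherjee and J.~Zhu. Reduced rank ridge regression and its kernel extensions. \emph{Stat. Anal. Data Min.} 4 (2011), 612--622.
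\bibitem{nister} D.~Nist\'er, R.~Hartley, and H.~Stew\'enius. Using Galois theory to prove structure from motion algorithms are optimal. In \emph{Proc. CVPR}, 2007.
\bibitem{shende} V.~V. Shende, A.~K. Prasad, I.~L. Markov, and J.~P. Hayes. Synthesis of reversible logic circuits. \emph{IEEE Trans. Comput.-Aided Des.} 22 (2003), 710--722.
\bibitem{sondermann} D.~Sondermann. Best approximate solutions to matrix equations under rank restrictions. \emph{Statist. Hefte} 27 (1986), 57--66.
\bibitem{strassen} V.~Strassen. Relative bilinear complexity and matrix multiplication. \emph{J. Reine Angew. Math.} 375/376 (1987), 406--443.
\bibitem{wang} R.~T. Wang, C.-K. Li, and L.-H. Lim. Generalized matrix nearness problems II. arXiv:2605.30181, 2026.
\bibitem{yu} Y.-L. Yu and D.~Schuurmans. Rank/norm regularization with closed-form solutions: application to subspace clustering. arXiv:1202.3772, 2012.
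\bibitem{yuan} M.~Yuan, A.~Ekici, Z.~Lu, and R.~Monteiro. Dimension reduction and coefficient estimation in multivariate linear regression. \emph{J. R. Stat. Soc. Ser. B} 69 (2007), 329--346.
\end{thebibliography}

\end{document}
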